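\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fes}{\operatorname{fes}}
\newcommand{\W}[1]{\ensuremath{\mathsf{W}[\mathrm{#1}]}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\del}{\textsc{$T$-path-Deletion}\xspace}
\newcommand{\add}{\textsc{$T$-path-Addition}\xspace}
\newcommand{\edit}{\textsc{$T$-path-Editing}\xspace}
\newcommand{\fpdel}{\textsc{$T$-path-Deletion with False Promises}\xspace}
\newcommand{\pedit}{\textsc{Priced $T$-path-Editing}\xspace}
\newcommand{\defbox}[2]{\begin{center}\fbox{\parbox{0.94\linewidth}{\textbf{#1}\par\smallskip #2}}\end{center}}
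\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{What can a present-biased agent verify?\\ Smaller kernels and stronger hardness for prescribed tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A present-biased agent overweights the next step of a project and may therefore change plans or give up. In the model of Kleinberg and Oren, \del asks whether a principal can delete at most $k$ arcs of a task graph so that the agent finishes the project and performs a prescribed set $T$ of tasks. Belova, Dementiev, Fomin, Golovach, and Ignatiev (2024) proved that the problem is \W{1}-hard in $k$. For a constant bias $\beta$, they also compressed it to $\Oh(f^4)$ bits of a more general problem, where $f$ is the feedback edge number.

We strengthen both results by making the agent execute a branching program that the principal cannot tamper with. For every fixed rational $\beta\in(0,1)$, it is \W{SAT}-hard to tell whether $k$ deletions suffice or no number of deletions does, even with constant weights and reward. For these $\beta$ and unary weights, the problem is equivalent under parameterized reductions to weighted satisfiability of branching programs. Under a hypothesis implied by SETH, the exponents of the two known algorithms for small $k$ are optimal.

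On the positive side, \del itself has a kernel with $\Oh(f)$ arcs and $\Oh(f^3)$ bits, even when $\beta$ is part of the input. The kernel extends to arc additions, prices, and vertex-dependent rewards. Its bit size relies on a recent theorem of H{\aa}stad.
\end{abstract}

\section{Introduction}

People often make a sensible plan and then depart from it, because today's effort weighs more than tomorrow's. Akerlof~\cite{Akerlof} described this \emph{present bias} by a single factor separating immediate from future costs. Kleinberg and Oren~\cite{KO} placed such an agent in a directed acyclic graph of tasks. Belova et al.~\cite{BDFGI} then asked how a principal should modify the graph if she wants the agent to perform certain tasks. We study the complexity of her problem, starting with an example of the effect behind our results.

\head{Kleinberg--Oren model example.}
Carol perceives every cost and reward beyond her next task at half its value. A degree is worth $20$ to her, so she continues as long as the perceived cost is at most $10$. She must first pass an entrance exam $sa$ of cost $6$. From $a$ she can join a seminar $ac$ of cost $0$, which is followed by two tasks of cost $5$ each. Alternatively, she can take a test $ax$ of cost $4$, after which the cheapest way to the degree costs $d$.

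Her advisor Dan wants her to join the seminar. At $a$, Carol compares $5$ with $4+d/2$, so she takes the test if $d<2$. At $s$, she perceives the cost $6+\min\{4+d,10\}/2$, so she does not start if $d>4$. If $2<d\le4$, she follows Dan's wish. Thus Carol checks both an upper and a lower bound on a distance in a part of the graph that she never visits. Dan cannot disable the check by cancelling the test, since then she does not start. We will chain such checks into programs.

\defbox{Kleinberg--Oren model~\cite{KO}}{A model is a tuple $M=(G,w,s,t,\beta,r)$. Here $G$ is a directed acyclic graph (DAG) with weights $w\colon E(G)\to\mathbb N_0$, the vertices $s\neq t$ are the start and the target, the rational $\beta\in(0,1]$ is the bias, and $r\in\mathbb Q_{\ge0}$ is the reward.}

At a vertex $v\ne t$, the \emph{perceived cost} of an arc $vu$ is $w(vu)+\beta\dist(u,t)$. The agent abandons the project if no arc leaving $v$ has perceived cost at most $\beta r$. Otherwise he moves along an arc of least perceived cost. Parallel arcs are allowed, and ties are broken by a given linear order of the arcs. Our lower bounds hold for every tie-breaking rule. We write $|M|$ for the encoding length and put $b=1/\beta$.

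\head{Guiding through specified arcs.}
A \emph{$T$-path} is an $s$-$t$ path that uses every arc of $T$.

\defbox{\del~\cite{BDFGI}}{\textbf{Input:} A model $M$, a set $T\subseteq E(G)$, and an integer $k\ge0$.\\
\textbf{Task:} Decide whether the agent follows a $T$-path in $G-D$ for some $D\subseteq E(G)$ with $|D|\le k$.}

In \add~\cite{BDFGI}, the principal instead inserts arcs from a given set $A$, where $G+A$ is acyclic. In \edit~\cite{BDIS}, she may do both. In \fpdel~\cite{BDFGI}, an agent standing at $v$ believes the reward to be a given number $r(v)$.

\head{Parameterized complexity.}
We use the standard notions of \FPT, parameterized reductions, and the classes $\W1\subseteq\W2\subseteq\dots\subseteq\W{SAT}\subseteq\W P$; see~\cite{FG}. A \emph{compression} maps an instance in polynomial time to an equivalent instance of some problem, of size bounded by a function of the parameter. It is a \emph{kernel} if the two problems coincide. The \emph{feedback edge number} $\fes(G)$ is the least number of edges whose removal leaves the underlying undirected multigraph a forest. In asymptotic bounds we take it to be at least one.

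A \emph{branching program} is a DAG with a start node, an accepting sink, and a rejecting sink. Each non-sink node queries a Boolean variable and has one outgoing arc for each answer. Let \W{BP} be the class of problems with a parameterized reduction to the following one: given a branching program and a parameter $k$, does the program accept an assignment with exactly $k$ ones? Short-circuit evaluation turns a formula over $\wedge,\vee,\neg$ into a branching program with one query per leaf, and a branching program is easily turned into a circuit. Hence
\[
\W{SAT}\subseteq\W{BP}\subseteq\W P .
\]
The class is a counterpart of the logspace class paraWL of Stockhusen and Tantau~\cite{ST}.

The \emph{branching program hypothesis} says that there is no $\delta>0$ for which satisfiability of branching programs with $n$ variables and $S\ge n$ nodes can be decided in time $2^{(1-\delta)n}S^{\Oh(1)}$. It is implied by the Strong Exponential Time Hypothesis (SETH). Assumptions of this kind were proposed by Abboud et al.~\cite{AHVW}.

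\head{Our contribution.}
Belova et al.~\cite[Theorem~1]{BDFGI} proved that \del is \W1-hard in $k$ with polynomial weights. For every fixed $\beta\in(0,1)$, Theorem~\ref{thm:hard} raises this to \W{BP}-hardness, and so to hardness for every level of the $\mathsf W$-hierarchy. The weights and the reward are bounded by a constant, and the no-instances have no solution of any size. Theorem~\ref{thm:member} shows that \W{BP} is exactly the right class when the weights are written in unary.

Exhaustive search solves \del with $\Oh(|E(G)|^{k+1})$ arithmetic operations. If every $s$-$t$ path has at most $m$ arcs, time $m^{2k}|M|^{\Oh(1)}$ suffices~\cite[Theorem~6]{BDFGI}. Theorem~\ref{thm:fine} shows that, for every fixed $\beta\in(0,1)$, the exponent $k+1$ and the factor $2$ are optimal under the branching program hypothesis.

Finally, let $f=\fes(G)$. For constant $\beta$, the kernel of~\cite[Theorem~8]{BDFGI} has $8f+3$ vertices, $9f+2$ arcs, and $\Oh(f^4)$ bits, and it is a kernel for the variant with false promises. For \del itself, a kernel of unspecified polynomial size is derived there through $\mathsf{NP}$-completeness. Theorem~\ref{thm:kernel} gives a kernel for \del itself with $\Oh(f)$ arcs and $\Oh(f^3)$ bits, where $\beta$ is an unrestricted part of the input. It also covers additions, prices, and false promises. If false promises are allowed in the output, then $5f+3$ vertices and $6f+2$ arcs suffice for deletion (Corollary~\ref{cor:fp}). Size $\Oh(f^{2-\varepsilon})$ is impossible unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$ (Proposition~\ref{prop:lower}).

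\head{Related work.}
With $T=\emptyset$ and no budget, \del is the motivating subgraph problem of~\cite{KO}. Tang et al.~\cite{Tang} and Albers and Kraft~\cite{AK} proved it $\mathsf{NP}$-hard. Our gadget builds on an idea from these works: a shortcut can keep the agent motivated although he never takes it. Fomin and Str{\o}mme~\cite{FS} studied motivating subgraphs with few branching vertices, and Oren and Soker~\cite{OS} considered the case where the whole path is prescribed.

The closest work after~\cite{BDFGI} is by Belova, Dementiev, Ignatiev, and Sagunov~\cite{BDIS}. They showed that \edit is \FPT in the treewidth together with the number of distinct path costs. They also proved it $\mathsf{NP}$-hard for treewidth two and \W1-hard in the number of vertices, with parallel arcs allowed. So one should not expect to replace $f$ in Theorem~\ref{thm:kernel} by treewidth, feedback vertex number, or vertex cover number.

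Our kernel starts, as in~\cite{BDFGI}, by contracting paths and shrinking numbers. The second step follows the approach of Etscheid et al.~\cite{EKMR}, with a theorem of H{\aa}stad~\cite{Hastad} in place of that of Frank and Tardos~\cite{FT}. This substitution accounts for the drop from $f^4$ to $f^3$. The other features of the kernel do not depend on it.

\section{Motivate by Deletion}

We first build the tool used throughout the paper, and then derive the lower bounds and the matching classification.

A \emph{memory} is a DAG $H$ with weights in $\mathbb N_0$ and a distinguished vertex $z$ without outgoing arcs. For $D\subseteq E(H)$, let $d_D(x)=\dist_{H-D}(x,z)$. A \emph{program over $H$} is defined like a branching program, except that its nodes query \emph{tests}
\[
d(x)+c\le d(y)+c',\qquad x,y\in V(H),\quad c,c'\in\mathbb N_0 .
\]
The \emph{run on $D$} evaluates the tests with $d=d_D$. It rejects at once if it meets a test involving an infinite distance. Since $d(z)=0$, a program can compare a distance with a constant. It can also evaluate a Boolean formula of tests, using one node per leaf.

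\begin{lemma}\label{lem:sim}
Fix a rational $\beta\in(0,1)$. Let $\Pi$ be a program with $|\Pi|$ nodes over a memory $H$. Let the integer $U\ge1$ bound the weights of all paths in $H$ and all constants in $\Pi$. In polynomial time one can construct a model $(G,w,s,t,\beta,r)$ with $E(H)\subseteq E(G)$, and an arc $e^*$, such that the following holds under every tie-breaking rule.
\begin{enumerate}
\item[(i)] If $\Pi$ accepts $D\subseteq E(H)$, then the agent reaches $t$ in $G-D$.
\item[(ii)] If the agent reaches $t$ in $G-D'$ for any $D'\subseteq E(G)$, then he uses $e^*$, and $\Pi$ accepts $D'\cap E(H)$.
\end{enumerate}
The graph $G$ arises from $H$ by adding $\Oh(|\Pi|)$ vertices and arcs. Its weights and the reward are $\Oh(U)$, with constants depending only on $\beta$. If $H$ is simple, or has out-degree at most two, then so does $G$.
\end{lemma}

\begin{proof}
Fix a positive integer $a$ such that $ba$ is an integer and $(b-1)a\ge2$. Put
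\[
L=4U+2,\qquad C=aL,\qquad B=bC,\qquad p=B+2L-C,\qquad R=bp+C+L .
\]
Let $Z$ be the least integer multiple of $L$ with $(b-1)Z>R$, and let $r=Z+R$. The ratio of each of these numbers to $L$ depends only on $\beta$. We will use
\begin{equation}\label{eq:const}
B\ge C+2L,\qquad bB\ge B+2L,\qquad p\ge L,\qquad R=(b-1)p+B+3L .
\end{equation}

\emph{Construction.} Take $H$, double its weights, and add an arc $zt$ of weight $Z$ to a new vertex $t$. Add a vertex for every node of $\Pi$, and let $s$ be the start node. Join the accepting node to $t$ by a path of $(Z+B+L)/L$ arcs of weight $L$, and let $e^*$ be its last arc. The rejecting node gets no outgoing arc.

For a node $q$ with the test $d(x)+c\le d(y)+c'$, add two vertices $x_q,y_q$, called \emph{probes}. Add an arc $x_qx$ of weight $2c$ and an arc $y_qy$ of weight $2c'+1$. For each of the two arcs $qq'$ of $\Pi$, add a \emph{track} with four new inner vertices,
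\[
q\xrightarrow{\ 0\ }u_1\xrightarrow{\ 0\ }u_2\xrightarrow{\ p\ }u_3\xrightarrow{\ 0\ }u_4\xrightarrow{\ 0\ }q',
\]
and three arcs called \emph{lures},
\[
u_1\xrightarrow{\ B+L\ }\xi,\qquad u_3\xrightarrow{\ C\ }\eta,\qquad u_4\xrightarrow{\ B\ }\xi .
\]
Here $(\xi,\eta)=(x_q,y_q)$ for the answer ``yes'', and $(\xi,\eta)=(y_q,x_q)$ for the answer ``no''. The graph is acyclic, and the claims on its size, weights, simplicity, and degrees are immediate.

\emph{Heights and scores.} Fix any $D'\subseteq E(G)$ and put $D=D'\cap E(H)$. The \emph{height} of a vertex is $h(v)=\dist_{G-D'}(v,t)-Z$, and the \emph{score} of an arc $vu$ is $b\,w(vu)+h(u)$. The agent takes an arc of least score, provided that this score is at most $R$. Three facts hold for every $D'$.
\begin{enumerate}
\item[(a)] The height of a probe is infinite or lies in $[0,L)$. If both probes of $q$ have finite height, then $h(x_q)=2(d_D(x)+c)$ and $h(y_q)=2(d_D(y)+c')+1$. These numbers differ, and the test holds exactly when the first is smaller. So the run on $D$, if it reaches $q$, takes the track with $h(\xi)<h(\eta)$.
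\item[(b)] Every node of $\Pi$ has height at least $B+L$. This is clear for the sinks. A path to $t$ from another node either reaches the next node, and we use induction, or leaves its first track by a lure. In the second case it pays at least $\min\{B+L,p+C\}=B+L$ to reach a probe.
\item[(c)] An agent who takes a lure never reaches $t$. He would have to use $zt$, whose score is $(b-1)Z>R$.
\end{enumerate}

\emph{Proof of (ii).} By (c), the agent follows tracks from $s$ to the accepting node and then uses $e^*$. Consider one of these tracks. He does not abandon at $u_2$, so $bp+h(u_3)\le R$. This gives $h(u_3)\le C+L<B$. By (b) we have $h(u_4)\ge B$. Therefore the lure $u_3\eta$ is present and $h(\eta)$ is finite.

This lure has score $B+h(\eta)$, yet the agent moves to $u_4$. Hence $h(u_4)\le B+h(\eta)<B+L$. By (b), a shortest path from $u_4$ to $t$ starts with the lure $u_4\xi$, so $h(u_4)=B+h(\xi)$. It follows that $h(\xi)\le h(\eta)<\infty$. By (a), the run on $D$ takes this track. This holds for all the agent's tracks, so the run accepts.

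\emph{Proof of (i).} Now $D'=D$. Let $q$ be a test node on the accepting run. Both its probes have finite height. By (a), (b), and \eqref{eq:const}, on each of its two tracks we have
\[
h(u_4)=B+h(\xi),\quad h(u_3)=C+h(\eta),\quad h(u_2)=B+2L+h(\eta),\quad h(u_1)=B+L+h(\xi).
\]
In particular $h(q)<B+2L$, and the accepting node satisfies the same bound. At $q$, the agent enters the track with the smaller $h(\xi)$, which is the track of the run. The score of this move is below $B+2L$. The subsequent scores are as follows.
\[
\begin{array}{c|l|l}
\text{vertex}&\text{next arc of the track}&\text{lure}\\\hline
u_1& B+2L+h(\eta)<B+3L& b(B+L)+h(\xi)\ge B+3L\\
u_2& bp+C+h(\eta)<R&\text{none}\\
u_3& B+h(\xi)& B+h(\eta)>B+h(\xi)\\
u_4& h(q')<B+2L& bB+h(\xi)\ge B+2L
\end{array}
\]
At each vertex the track is strictly preferred and has score at most $R$. So the agent follows the run to the accepting node. On the final path every score is at most $bL+B$, which is at most $R$ by \eqref{eq:const}.
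\end{proof}

To store a bit we use a \emph{switch}. It consists of a vertex $x$, a \emph{switch arc} $xz$ of weight $0$, and a path $xx'z$ of total weight $1$ through a new vertex $x'$. Whenever $d_D(x)$ is finite, the test $d(x)\le d(z)$ holds if and only if the switch arc is not in $D$.

\begin{theorem}\label{thm:hard}
Fix a rational $\beta\in(0,1)$. It is \W{BP}-hard, parameterized by $k$, to distinguish between the following instances of \del:
\begin{itemize}
\item the agent follows a $T$-path after some set of at most $k$ arcs is deleted;
\item the agent does not reach $t$, whatever set of arcs is deleted.
\end{itemize}
This holds for simple graphs of out-degree at most two, with weights and reward bounded by a constant depending only on $\beta$, both for $T=\emptyset$ and for $|T|=1$.
\end{theorem}

\begin{proof}
Let a branching program with $n$ variables and a parameter $k$ be given. Prepend $\Oh(n^2)$ nodes that count the ones and reject unless there are exactly $k$. Call the result $\mathcal B$. Let $H$ consist of one switch per variable, where a deleted switch arc stands for the value $1$. Replace each query of $\mathcal B$ by the test of its switch. Apply Lemma~\ref{lem:sim} with $U=1$, and take $T=\emptyset$ or $T=\{e^*\}$.

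If $\mathcal B$ accepts an assignment, delete the $k$ switch arcs of its ones. All distances in $H$ stay finite, so the program accepts, and the agent reaches $t$ through $e^*$. Conversely, suppose that he reaches $t$ in $G-D'$. Then the run on $D'\cap E(H)$ accepts, and so it reads only finite distances. It is therefore an accepting computation of $\mathcal B$ on the assignment given by the switch arcs in $D'$.
\end{proof}

In particular, no approximation ratio can be achieved in \FPT time, in the following sense.

\begin{corollary}
Fix a rational $\beta\in(0,1)$. Unless $\FPT=\W{BP}$, no \FPT algorithm parameterized by $k$ finds, in every yes-instance of \del, a deletion set of any size that makes the agent follow a $T$-path.
\end{corollary}

The \W1-hardness in~\cite{BDFGI} also covers the unbiased case $\beta=1$. There the two cases of Theorem~\ref{thm:hard} can be distinguished in polynomial time, since some deletion set works exactly when a cheapest $T$-path costs at most $r$.

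We next prove a matching upper bound. A branching program of \FPT size can store neither the names of $k$ deleted arcs nor a table of distances. We avoid both by counting paths. Encoding distances by polynomials is familiar from distance oracles under failures, see~\cite{BS}.

\begin{theorem}\label{thm:member}
With weights written in unary, \del parameterized by $k$ belongs to \W{BP}. Hence this problem is \W{BP}-complete for every fixed rational $\beta\in(0,1)$.
\end{theorem}

\begin{proof}
Let $E=E(G)$, assume $k\le|E|$, and let $W\le|M|$ be the total weight. Use one variable per arc to describe the deleted set $D$. Add $k$ unused variables, so that ``at most $k$'' becomes ``exactly $k$''.

We describe a deterministic procedure that checks whether $D$ is a solution. It reads the variables and some tables computed from the instance in polynomial time, and it uses $\Oh(k+\log|M|)$ bits of working space. Its configurations, extended by a step counter, form a branching program that can be built in time $2^{\Oh(k)}|M|^{\Oh(1)}$. This is the required reduction.

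The procedure first rejects if $|D|>k$. Number the arcs so that the numbers increase along every path. The $i$th arc of $D$ can then be found, whenever it is needed, by scanning the variables.

Let $F_{u,v}(X)=\sum_P X^{w(P)}$, summed over the $u$-$v$ paths of $G$, with $F_{u,u}=1$. Let $F^D_v$ be the same sum over the $v$-$t$ paths of $G-D$. Every walk in a DAG is a path, so inclusion--exclusion gives
\begin{equation}\label{eq:ie}
F^D_v=\sum_{\{e_1<\dots<e_j\}\subseteq D}(-1)^j\,F_{v,x_1}\,X^{w(e_1)}\,F_{y_1,x_2}\cdots X^{w(e_j)}\,F_{y_j,t},
\end{equation}
where $e_i=x_iy_i$ and the empty set contributes $F_{v,t}$.

The polynomial $F_v^D$ has degree at most $W$ and coefficients between $0$ and $2^{|E|}$. Take the first $|E|+1$ primes greater than $W+1$; they are polynomially bounded. A coefficient vanishes if and only if it vanishes modulo each of them. For such a prime $p$ and $0\le i\le W$, the coefficient of $X^i$ is congruent to
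\[
-\sum_{a\in\mathbb F_p^*}a^{-i}F^D_v(a).
\]
Indeed, for $|j|<p-1$, the sum $\sum_{a\in\mathbb F_p^*}a^j$ equals $-1$ if $j=0$ and $0$ otherwise.

We tabulate $F_{u,v}(a)\bmod p$ for all $u,v,p,a$ by dynamic programming, along with the powers of $a$. Then \eqref{eq:ie} can be evaluated at $a$ with $k$ bits for the current subset and a constant number of registers of $\Oh(\log|M|)$ bits. So the procedure can compute $\dist_{G-D}(v,t)$. It is the least exponent with a nonzero coefficient, or $\infty$ if there is none.

Every finite perceived cost has the form $w(e)+\beta i$ with $i\le W$. We tabulate how these numbers compare with one another and with $\beta r$. The procedure now simulates the agent, keeping his current vertex and the number of arcs of $T$ used so far. It accepts if he reaches $t$ and this number is $|T|$.
\end{proof}

For exact exponents we split the variables into groups and list the assignments of each group, as in~\cite{PW}. One deletion will select a whole assignment.

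\begin{theorem}\label{thm:fine}
Fix a rational $\beta\in(0,1)$ and $\varepsilon\in(0,1)$. Under the branching program hypothesis, and hence under SETH, \del cannot be solved
\begin{enumerate}
\item in time $\Oh(|E(G)|^{k+1-\varepsilon})$ for any fixed $k\ge1$, even if the weights and the reward are $\Oh(|E(G)|)$;
\item in time $g(k)\,m^{(2-\varepsilon)k}|M|^{\Oh(1)}$ for any function $g$, where $m$ is the largest number of arcs on an $s$-$t$ path.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{selector} for a list $\alpha_1,\dots,\alpha_N\in\{0,1\}^\gamma$ consists of a path $v_0v_1\cdots v_Nz$ with zero weights and vertices $y_0,\dots,y_\gamma$. It has an arc $y_0v_l$ of weight $2l$ for $0\le l\le N$. It also has an arc $y_jv_l$ of weight $2l+\alpha_l[j]$ for $1\le j\le\gamma$ and $1\le l\le N$. The selector is \emph{active} if $d(y_0)\ge1$. To \emph{read bit $j$}, a program uses at most four tests to determine whether $d(y_j)-d(y_0)$ is $0$ or $1$. It rejects if neither holds.

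An untouched selector is inactive. If only $v_{l-1}v_l$ is deleted, the selector is active and reading bit $j$ returns $\alpha_l[j]$. In both cases all $d(y_j)$ are finite. After arbitrary deletions, a finite $d(y_0)$ equals $2l$ for some $l\ge0$, and a finite $d(y_j)$ equals $2l'+\alpha_{l'}[j]$ for some $l'\ge1$. A successful read forces $l'=l$. So all successful reads from one selector agree with a single entry of its list.

Let $\mathcal B$ be a branching program with $n$ variables and $S\ge n$ nodes. To \emph{store} a group of variables, distribute all its assignments among one or more selectors. To query a variable of the group, scan these selectors in a fixed order and read the bit from the first active one, rejecting if there is none. One deletion can select any assignment of the group. Conversely, under any deletion set, all answers for the group agree with one assignment.

In both parts $k$ is a constant, and we add $\Oh(k)$ dummy variables to ensure divisibility. We build a program that accepts some set of $k$ deletions if $\mathcal B$ is satisfiable, and accepts no set otherwise. Lemma~\ref{lem:sim} turns it into an equivalent instance with budget $k$ and $T=\emptyset$.

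\emph{Part 1.} Split the variables into $k+1$ equal groups and let $N=2^{n/(k+1)}$. Store each of the first $k$ groups in one selector. For every assignment of the last group, take a copy of $\mathcal B$ with these values substituted. Run the $N$ copies in turn and accept as soon as one of them accepts. A failed read still rejects the whole run. The instance has between $N$ and $\Oh(NS)$ arcs, and its weights and reward are $\Oh(N)$. The assumed algorithm would decide satisfiability in time
\[
N^{k+1-\varepsilon}S^{\Oh(1)}=2^{(1-\varepsilon/(k+1))n}S^{\Oh(1)}.
\]
This bound also covers the construction, which takes time $NS^{\Oh(1)}$.

\emph{Part 2.} Suppose the running time is $g(k)m^{(2-\varepsilon)k}|M|^c$ with $c\ge1$, and fix $k>3c/\varepsilon$. Split the variables into $k$ equal groups and let $N=2^{n/(2k)}$. Store the $N^2$ assignments of each group in $N$ selectors with $N$ entries each, and run $\mathcal B$ once. The program has $\Oh(NS)$ nodes, and paths in the memory have $\Oh(N)$ arcs. Hence $m=\Oh(NS)$. The instance has $\Oh(N^2S)$ arcs of weight $\Oh(N)$, so its encoding length and construction time are at most $N^3S^{\Oh(1)}$. Satisfiability would be decided in time $N^{2k-(\varepsilon k-3c)}S^{\Oh(1)}$. As $N^{2k}=2^n$, this contradicts the hypothesis.
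\end{proof}

\section{Motivate by Deletion and Addition}

In this section Lemma~\ref{lem:sim} serves as an algorithmic tool. We extract a short description of the given agent's behavior, and then let a new agent, with a fixed bias and a single reward, verify that behavior. This works for a problem that contains all variants mentioned so far.

\defbox{\pedit}{\textbf{Input:} A model $M$ with vertex-dependent rewards $r(v)\in\mathbb Q_{\ge0}$, a set $T\subseteq E(G)$, a set $A$ of new weighted arcs with $G+A$ acyclic, a price in $\mathbb N_0$ for every arc of $G+A$, and a budget $k\in\mathbb N_0$.\\
\textbf{Task:} Decide whether one can delete arcs of $G$ and add arcs of $A$, at total price at most $k$, so that the agent follows a $T$-path.}

All numbers, including $\beta$, are given in binary. To shrink them we use the following result on linear threshold functions.

\begin{proposition}[H{\aa}stad~\cite{Hastad}]\label{prop:hastad}
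Let $\varphi(x)=a_0+\sum_{i=1}^n a_ix_i$ have integer coefficients and no zero on $\{-1,1\}^n$. In polynomial time one can find an affine function with integer coefficients of $\Oh(n^2)$ bits that has the same sign as $\varphi$ at every point of $\{-1,1\}^n$.
\end{proposition}

\begin{lemma}\label{lem:shrink}
Given $\mathsf w\in\mathbb Z^n$, one can find in polynomial time a vector $\overline{\mathsf w}\in\mathbb Z^n$ with entries of $\Oh(n^2)$ bits such that $\mathsf w\cdot c>0$ implies $\overline{\mathsf w}\cdot c>0$ for all $c\in\{-1,0,1\}^n$.
\end{lemma}

\begin{proof}
The function $\varphi(x,y)=\mathsf w\cdot(x-y)+1$ takes odd values on $\{-1,1\}^{2n}$. Let $\overline\varphi(x,y)=\mathsf u\cdot x-\mathsf v\cdot y+\theta$ be given by Proposition~\ref{prop:hastad}, and put $\overline{\mathsf w}=\mathsf u+\mathsf v$. If $\mathsf w\cdot c>0$, write $2c=x-y$ with $x,y\in\{-1,1\}^n$. Then $\varphi(x,y)>0>\varphi(y,x)$. Therefore $2\,\overline{\mathsf w}\cdot c=\overline\varphi(x,y)-\overline\varphi(y,x)>0$.
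\end{proof}

\begin{theorem}\label{thm:kernel}
Fix a rational $\beta_0\in(0,1)$. Every instance of \pedit with $f=\fes(G+A)$ can be transformed in polynomial time into an equivalent instance of \del with $\Oh(f)$ vertices, $\Oh(f)$ arcs, and $\Oh(f^3)$ bits. The new instance has a simple graph, bias $\beta_0$, a single reward, and $T=\emptyset$.

In particular, \del and \edit have kernels of this size, both when $\beta$ is part of the input and when it is a fixed rational in $(0,1)$.
\end{theorem}

\begin{proof}
We proceed in four steps.

\head{Step 1: the skeleton.}
Remove all vertices and arcs of $G+A$ that lie on no $s$-$t$ path. They never affect the agent. If there is no $s$-$t$ path, or an arc of $T$ is removed, return a trivial no-instance.

Call $s$, $t$, and all vertices of total degree at least three \emph{junctions}. Every other vertex has one incoming and one outgoing arc. So the arcs split into \emph{threads}, which are directed paths between junctions with no junction inside. Viewing threads as arcs, we obtain a DAG called the \emph{skeleton}. Let it have $\nu$ junctions and $\mu$ threads. Then $\mu\le\nu-1+f$ and $2\mu\ge3(\nu-2)+2$, whence
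\begin{equation}\label{eq:size}
\nu\le2f+2,\qquad \mu\le3f+1 .
\end{equation}
Number the threads $e_1,\dots,e_\mu$ by the tie-breaking order of their first arcs.

After editing, a thread is \emph{open} if all its arcs are present. The least price $c_1(e)$ of having $e$ open is the total price of its arcs in $A$. The least price $c_0(e)$ of having it not open is $0$ if it meets $A$, and the least price of its arcs otherwise. A set $O$ of threads is \emph{affordable} if
\[
c(O):=\sum_{e\in O}c_1(e)+\sum_{e\notin O}c_0(e)\le k .
\]

For a thread $e$ with consecutive arcs $a_1,a_2,\dots$ and corresponding tails $v_1,v_2,\dots$, define
\[
\ell(e)=\sum_j w(a_j),\qquad \sigma(e)=\ell(e)+(b-1)w(a_1),\qquad
\rho(e)=\min_i\Big(r(v_i)-b\,w(a_i)-\sum_{j>i}w(a_j)\Big).
\]
Let $O$ be the set of open threads, and let $\delta_O(v)$ be the $\ell$-distance from a junction $v$ to $t$ using only threads of $O$. The agent never enters a thread outside $O$, as its perceived cost is infinite. For $e=uv\in O$, the perceived cost of its first arc is $\beta(\sigma(e)+\delta_O(v))$. So he behaves as follows.
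\begin{quote}
At a junction $u\ne t$, choose the thread $e=uv\in O$ minimizing $\sigma(e)+\delta_O(v)$, with ties broken by index. Fail if there is no such thread or if $\delta_O(v)>\rho(e)$. Otherwise move to $v$.
\end{quote}
Call $O$ \emph{successful} if this walk leads from $s$ to $t$. The bias no longer appears in this description.

\head{Step 2: removing $T$.}
Fix a topological order of the junctions; it begins with $s$ and ends with $t$. A thread $u'v'$ \emph{spans} a junction $u$ if $u'\le u<v'$. Every $s$-$t$ path has exactly one thread spanning each $u\ne t$. Hence it contains a thread $e=uv$ if and only if it contains no other thread spanning $u$.

For every thread $e=uv$ that meets $T$, reset $\rho(e')=-1$ for all threads $e'\ne e$ spanning $u$. Now the input is a yes-instance if and only if some set $O$ is successful and affordable.

\head{Step 3: shrinking the numbers.}
We claim that both properties of $O$ are determined by the outcomes of the comparisons
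\begin{equation}\label{eq:comp}
\sigma(e)+\ell(P)\ \text{ vs. }\ \sigma(e')+\ell(P'),\qquad
\ell(P)\ \text{ vs. }\ \rho(e),\qquad
c(O)\ \text{ vs. }\ k .
\end{equation}
Here $e\ne e'$, and $P,P'$ are possibly empty paths of the skeleton. The smaller side wins. A tie is won by the thread of smaller index in the first comparison, and by the left side in the other two. Indeed, the walk moves from $u$ along $e=uv\in O$ exactly when some $v$-$t$ path $P$ in $O$ satisfies two conditions. First, $\ell(P)\le\rho(e)$. Second, $(e,P)$ wins against every $(e',P')$ with $e'=uv'\in O\setminus\{e\}$ and $P'$ a $v'$-$t$ path in $O$.

Lemma~\ref{lem:shrink} preserves only strict inequalities, so we remove the ties first. Scale $\ell,\sigma,\rho$ by a common denominator to make them integers. With $K=(\mu+2)^2$, replace the numbers $\ell(e_i),\sigma(e_i),\rho(e_i),c_j(e_i),k$ by
\[
K\ell(e_i)+1,\quad K\sigma(e_i)+(\mu+1)i,\quad K\rho(e_i)+\mu+1,\quad Kc_j(e_i)+1,\quad Kk+\mu+1,
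\]
respectively. Each side in \eqref{eq:comp} is multiplied by $K$ and increased by a number in $[0,K)$. So strict outcomes are kept. A path has at most $\mu$ threads, and $c(O)$ has $\mu$ terms, so every tie becomes a strict inequality with the same winner. Moreover, now $\sigma(e)>\ell(e)>0$, $c_j(e)>0$, and $k>0$.

All these strict inequalities have coefficients in $\{-1,0,1\}$ with respect to the $5\mu+1$ numbers. Apply Lemma~\ref{lem:shrink} to the vector of these numbers, and keep the same names for the new values. They are integers of $\Oh(f^2)$ bits. The successful sets and the affordable sets are unchanged, and the positivity conditions still hold.

\head{Step 4: a new agent verifies the walk.}
We build a DAG $Q$ whose arcs carry \emph{guards}, that is, conditions on $O$. Its vertices are the junctions, a copy $u^*$ of each junction $u\neq t$, and vertices $g_0,\dots,g_{\mu-1}$. The junction $t$ is also called $z$ and $g_\mu$. Each thread $e_i=uv$ contributes four arcs:
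\[
\begin{array}{c|cccc}
\text{arc}& uv& u^*v& g_{i-1}g_i& g_{i-1}g_i\\\hline
\text{weight}&\ell(e_i)&\sigma(e_i)&c_1(e_i)&c_0(e_i)\\
\text{guard}& e_i\in O& e_i\in O& e_i\in O& e_i\notin O
\end{array}
\]
Let $\Lambda$ be one plus the sum of the absolute values of all $5\mu+1$ numbers. From each vertex other than $z$, add an arc to $z$ of weight $\Lambda$ whose guard is always true. Let $Q_O$ consist of the arcs whose guards hold for $O$. The distances to $z$ in $Q_O$ are
\begin{equation}\label{eq:dist}
d(v)=\min\{\Lambda,\delta_O(v)\},\qquad
d(u^*)=\min\Big\{\Lambda,\min_{e=uv\in O}\big(\sigma(e)+\delta_O(v)\big)\Big\},\qquad
d(g_0)=c(O).
\end{equation}
Every finite value of $\delta_O(v)$ or $\sigma(e)+\delta_O(v)$ is smaller than $\Lambda$.

The memory $H$ consists of $Q$ and one switch per thread. To make it simple, subdivide each arc of $Q$, keeping its total weight. For $D\subseteq E(H)$, let $O$ be the set of threads whose switch arcs are not in $D$. A program can evaluate a guard by testing a switch. Our program $\Pi$ has three phases.

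First, for every vertex $v\ne z$ of $Q$, it rejects unless
\begin{equation}\label{eq:bellman}
\bigwedge_{a=vv'}\big(\mathrm{guard}(a)\Rightarrow d(v)\le w(a)+d(v')\big)\ \wedge\
\bigvee_{a=vv'}\big(\mathrm{guard}(a)\wedge w(a)+d(v')\le d(v)\big),
\end{equation}
where $a$ ranges over the arcs of $Q$ leaving $v$. Second, it rejects unless $d(g_0)\le k$. The third phase has one block per junction and starts at the block of $s$. The block of $u\ne t$ looks for the first thread $e=uv\in O$ with $\sigma(e)+d(v)\le d(u^*)$. It rejects if there is none or if $d(v)>\rho(e)$, and otherwise passes to the block of $v$. (A negative $\rho(e)$ is moved to the other side of the test.) The block of $t$ accepts. Each arc of $Q$ accounts for a constant number of tests, so $|\Pi|=\Oh(f)$.

Suppose that \eqref{eq:dist} holds. Since $\sigma(e)>0$ and $d(u^*)\le\Lambda$, a thread $e=uv\in O$ satisfies $\sigma(e)+d(v)\le d(u^*)$ exactly when $\sigma(e)+\delta_O(v)$ is finite and minimum. So the last two phases check precisely that $O$ is affordable and successful.

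Now let $\Pi$ accept some $D$. Passing \eqref{eq:bellman} requires a test on $d(v)$, so all vertices of $Q$ have finite distance. Every guard that was read has its true value for $O$. Thus the distances satisfy the shortest-path recurrence of $Q_O$. In a DAG this recurrence has a unique solution with $d(z)=0$, so \eqref{eq:dist} holds. Hence $O$ is affordable and successful.

Conversely, let $O$ be affordable and successful. Delete the switch arcs of the threads outside $O$, and cut every arc of $Q$ whose guard is false. All tested distances are finite, and they satisfy \eqref{eq:dist} and \eqref{eq:bellman}. So $\Pi$ accepts.

Apply Lemma~\ref{lem:sim} to $H$ and $\Pi$, with bias $\beta_0$ and $U=2\Lambda$. Output the resulting model with $T=\emptyset$ and with its number of arcs as the budget. This is a yes-instance if and only if $\Pi$ accepts some set, so it is equivalent to the input. It has $\Oh(f)$ vertices and arcs, and each of its numbers has $\Oh(f^2)$ bits.

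For the last sentence of the theorem, take $\beta_0=1/2$ if $\beta$ is part of the input, and $\beta_0=\beta$ if it is fixed.
\end{proof}

Step 4 costs a large constant factor. If the output may use false promises, as in~\cite{BDFGI}, the standard reweighting by vertex potentials can replace it.

\begin{corollary}\label{cor:fp}
With $\beta$ as part of the input, \fpdel has a kernel with at most $5f+3$ vertices, at most $6f+2$ arcs, and $\Oh(f^3)$ bits, where $f=\fes(G)$.
\end{corollary}

\begin{proof}
Perform Steps 1--3. The input is a yes-instance exactly when some successful set omits at most $k$ threads, where $k$ is the original budget. Let $\Lambda$ be as in Step 4, and let $\pi(u)$ be $\Lambda$ times the number of junctions after $u$ in the topological order. Replace each thread $e=uv$ by a path $ux_ev$ with
\[
w(ux_e)=\sigma(e)-\ell(e),\qquad w(x_ev)=2\ell(e)-\sigma(e)+\pi(u)-\pi(v),
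\]
and put $r(x_e)=2w(x_ev)+\pi(v)+\rho(e)$. These numbers are nonnegative, since $\sigma(e)>\ell(e)$ and $\pi(u)-\pi(v)\ge\Lambda>\sigma(e)+|\rho(e)|$. Use bias $1/2$, budget $\min\{k,\mu\}$, and $T=\emptyset$. At the junctions, promise twice the total weight of the graph.

If $O$ is the set of open threads, a junction $v$ has distance $\delta_O(v)+\pi(v)$ to $t$. For $e=uv\in O$, twice the perceived cost of $ux_e$ is $\sigma(e)+\delta_O(v)+\pi(u)$. So the agent chooses the same thread as the walk; after Step 3 there are no ties between finite values. He continues at $x_e$ exactly when $\delta_O(v)\le\rho(e)$. Hence he reaches $t$ if and only if $O$ is successful. The graph has $\nu+\mu$ vertices and $2\mu$ arcs, and \eqref{eq:size} gives the bounds.
\end{proof}

The number of bits cannot be made linear.

\begin{proposition}\label{prop:lower}
Fix a rational $\beta\in(0,1)$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$, \del has no compression to $\Oh(\fes(G)^{2-\varepsilon})$ bits.
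\end{proposition}

\begin{proof}
Under the same assumption, \textsc{Subset Sum} with $n$ items has no compression to $\Oh(n^{2-\varepsilon})$ bits~\cite{JRW}. Given items $a_1,\dots,a_n$ and a target $\tau$, take a memory with vertices $g_0,\dots,g_n=z$ and two arcs $g_{i-1}g_i$, of weights $0$ and $a_i$, for each $i$. The finite values of $d_D(g_0)$ are exactly the subset sums. Two tests check that $d(g_0)=\tau$. Lemma~\ref{lem:sim} yields an equivalent instance with $\Oh(n)$ arcs, where $T=\emptyset$ and the budget is the number of arcs.
\end{proof}

\section{Conclusion}

For every fixed bias in $(0,1)$, a present-biased agent can verify a branching program, and no deletion makes him accept a rejected input. This determines the parameterized complexity of \del with unary weights, and it yields a kernel whose number of arcs is linear in the feedback edge number.

Three questions remain open. The best kernel size lies between $f^{2-\varepsilon}$ and $f^3$, assuming $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$; what is the right exponent? With binary weights the problem is \W{BP}-hard and belongs to \W P, but the proof of Theorem~\ref{thm:member} does not apply; is it still in \W{BP}? Finally, what is the exact class of the problem for an unbiased agent, where $\beta=1$?

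\end{document}
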